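\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}
\def\sE{\mathsf{E}}
\def\mW{\mathsf{W}}
\def\mS{\mathsf{S}}
\def\mD{\mathsf{D}}
\def\mN{\mathsf{N}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\begin{frontmatter}

\title{First-order Convergence, up to Logarithms, of the Coin-tossing Approximation of Partially Observed Control with Smooth Data}
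\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the discrete-time scheme of Li, Tan and Tang for partially observed stochastic control, in which the observation is replaced by a random walk. The data are assumed bounded and smooth in time and state, and the observation function is not controlled. Suppose that the observation increments are coin tosses, with a product likelihood if there are several of them, and that the signal increments match three moments. We prove that the optimal values then converge at the rate $h\log^4(1/h)$ in the time step $h$, which is optimal up to the logarithm. No convexity, ellipticity or regularity of the value function is required, and the signal volatility may be controlled. Conversely, with the Euler likelihood of the original scheme, every law of increments with a finite fourth moment other than the scalar coin toss gives an error of at least $c\sqrt h$ on some smooth problem. This includes the Gaussian law. The upper bound also covers binomial trees for fully observed drift control with bounded smooth data and additive, possibly degenerate, noise. The proof embeds one random walk in another so that their clocks and positions agree at the points of a heavy-tailed renewal process.
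\end{abstract}

\end{frontmatter}

\section{Introduction}

Optimal control under partial observation is a classical subject, see Fleming and Pardoux \cite{FP} and Bensoussan \cite{Ben}. Its dynamic programming equation is posed on a space of measures, and in practice the problem is replaced by one in discrete time. This paper is about the accuracy of that replacement.

We work under the reference probability. Let $(B,Y)$ be a standard Brownian motion in $\R^m\times\R^k$ and let $A$ be a compact metric space. Let $\mathcal U$ be the set of $A$-valued processes which are progressively measurable for the filtration of the observation $Y$. For $u\in\mathcal U$, the signal and the likelihood are
\begin{align*}
X_t&=x_0+\int_0^t b(s,X_s,Y_s,u_s)\,ds+\int_0^t\sigma(s,X_s,Y_s,u_s)\,dB_s,\\
L_t&=\exp\Big(\int_0^t p(s,X_s)\cdot dY_s-\frac12\int_0^t|p(s,X_s)|^2ds\Big),
\end{align*}
and the value of the problem is
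\begin{equation}\label{eq:V}
V=\sup_{u\in\mathcal U}\E\Big[L_T\Big(\int_0^TK(s,X_s,Y_s,u_s)\,ds+G(X_T,Y_T)\Big)\Big].
\end{equation}
Under the probability with density $L_T$, the controller observes $p(t,X_t)$ in white noise. We let $b,\sigma,K,G$ depend on $Y$ so that some fully observed problems are included.

Li, Tan and Tang \cite{LTT} replace $Y$ by a random walk with time step $h$, $X$ by a controlled Markov chain, and $L$ by its Euler scheme. Using the weak convergence method of Kushner and Dupuis \cite{KD}, they prove that the discrete values $V_h$ tend to $V$. When the walk has increments $\pm\sqrt h$, their scheme can be solved by backward induction on a tree. They ask for the rate of convergence \cite[Remark 2.1]{LTT} and report an empirical order of about $1/2$. Other approximations are studied by Bensoussan and Runggaldier \cite{BR}, Pradhan and Y\"uksel \cite{PY}, and Demirci, Pradhan and Y\"uksel \cite{DPY}. The last paper includes a bound of order $\sqrt h$ for replacing the signal by its Euler scheme while the observation stays Brownian. Particle approximations are treated in \cite{LTY,BEHZ}. For filtering without control, and with true Brownian increments, first order goes back to Picard \cite{Pic}.

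Under full observation, Krylov's regularization method gives fractional orders, see \cite{Kry99,BJ,JPR}. For binomial schemes with Lipschitz data it gives the order $1/4$, and the order $1$ is obtained by assuming that the value function is smooth \cite{DJ,PR}. Smooth data do not imply this assumption, since a choice between two actions can already create a kink. Bounds of first order up to logarithms are known for special problems, such as the American put (Lamberton \cite{Lam}).

In this paper we prove that the coin-tossing scheme satisfies
\[
|V_h-V|\le C\,h\log^4(1/h)\qquad\text{as }h\to0,
\]
provided that the data are bounded and smooth and the signal increments match three moments (Theorem \ref{th:main}). For $k\ge2$ the likelihood has to be taken in product form. Up to the logarithm, optimization thus costs nothing in the order of convergence, even for degenerate and nonconvex problems. To our knowledge this is new also for fully observed drift control with additive noise (Corollary \ref{cor:full}). We further show that, with the Euler likelihood of \cite{LTT}, every other law of increments with a finite fourth moment has order at most $1/2$ on some smooth problem (Theorem \ref{th:lower}).

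A pathwise comparison cannot give the upper bound, because one step of the walk already has size $\sqrt h$. Instead we let a controller who observes one process simulate the observations of another, in the spirit of Blackwell \cite{Bla}. The main new tool is Lemma \ref{lem:embed}. Group the coin tosses into steps of about $\log^2(1/h)$ tosses, and stop the resulting walk at an independent time $\tau$ with $\PP(\tau>l)=(l+1)^{-2}$. Up to a small defect, a lattice Gaussian walk can be stopped so that its time and position have the same joint law. By repeating this, we make the two walks agree exactly at renewal times, and between these times the controller holds one action. The total loss is governed by the second moment of $\tau$, which diverges only logarithmically.

Several ingredients are classical. We use the filling scheme of Rost \cite{Rost}, the pathwise form of the filter due to Clark \cite{Cla}, and the adjoint process and Hamiltonian of the maximum principle \cite{Ben}. We also use telescoping of weak errors as in Talay and Tubaro \cite{TT}, and Poisson summation for lattice Gaussians as in Micciancio and Regev \cite{MR}.

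Section \ref{sec:main} describes the scheme and states the results. Section \ref{sec:example} proves the lower bound. Section \ref{sec:models} formulates the control problem for four observation processes and gives a priori estimates. Section \ref{sec:proof} compares the four values and proves the main theorem.

We write $\|f\|_j$ for the sum of the supremum norms of the derivatives of $f$ up to order $j$. The positive constants $c,C$ may change from line to line. They depend neither on $h$ nor on the control.

\section{Discrete-time approximation of the partially observed control problem}\label{sec:main}

We make the following assumption on the data.

\medskip\noindent
$(\mathbf{A1})$ The functions $b,\sigma,K$ on $\R\times\R^d\times\R^k\times A$, $p$ on $\R\times\R^d$ and $G$ on $\R^d\times\R^k$ are bounded and continuous. They are infinitely differentiable in $(t,x,y)$, and each derivative is bounded uniformly in $(t,x,y,a)$.

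\medskip
Only finitely many derivatives, depending on $d$ and $k$, will be used.

\subsection{The coin-tossing scheme}

Let $h=T/n$ and $t_i=ih$. Let $\eta_i,U_i$, $1\le i\le n$, be independent, with $\eta_i$ uniform on $\{-\sqrt h,\sqrt h\}^k$ and $U_i$ uniform on $[0,1]$. A discrete control is a sequence $u=(u_i)$ in which $u_i$ is an $A$-valued function of $\eta_1,\dots,\eta_i$. Given a Borel kernel $H_h$, start from $(X^h_0,Y^h_0,L^h_0)=(x_0,0,1)$ and set
\begin{gather}
X^h_{i+1}=X^h_i+H_h(t_i,X^h_i,Y^h_i,u_i,U_{i+1}),\qquad Y^h_{i+1}=Y^h_i+\eta_{i+1},\notag\\
L^h_{i+1}=L^h_i\prod_{j=1}^k\big(1+p_j(t_i,X^h_i)\,\eta^j_{i+1}\big).\label{eq:prod}
\end{gather}
The discrete value is
\[
V_h=\sup_uJ_h(u),\qquad J_h(u)=\E\Big[L^h_n\Big(\sum_{i=0}^{n-1}K(t_i,X^h_i,Y^h_i,u_i)h+G(X^h_n,Y^h_n)\Big)\Big].
\]
For $k=1$, formula \eqref{eq:prod} coincides with the Euler likelihood of \cite{LTT}, namely
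\begin{equation}\label{eq:euler}
L^h_{i+1}=L^h_i\big(1+p(t_i,X^h_i)\cdot\eta_{i+1}\big).
\end{equation}
On the kernel we impose the usual conditions for weak order one.

\medskip\noindent
$(\mathbf{A2})$ Uniformly in $h$ and $(t_i,x,y,a)$, the vector $H=H_h(t_i,x,y,a,U_1)$ satisfies $\E|H|^q\le C_qh^{q/2}$ for every $q\ge2$, and
\[
\big|\E H-hb(t_i,x,y,a)\big|+\big|\E[HH^{\rm T}]-h\sigma\sigma^{\rm T}(t_i,x,y,a)\big|+\big|\E[H\otimes H\otimes H]\big|\le Ch^2 .
\]

\begin{example}
The Euler kernel $H=hb+\sqrt h\,\sigma\Upsilon$ satisfies $(\mathbf{A2})$ if $\Upsilon$ is standard Gaussian or uniform on $\{-1,1\}^m$. So does the trinomial kernel implemented in \cite{LTT}. It takes the values $0,\pm\Delta x$, where $\Delta x^2$ is proportional to $h$, and its third moment is $hb\,\Delta x^2$.
\end{example}

\subsection{Main convergence theorem}

\begin{theorem}\label{th:main}
Under $(\mathbf{A1})$ and $(\mathbf{A2})$, there is a constant $C$ such that the coin-tossing scheme satisfies
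\[
|V_h-V|\le C\,h\,(\log n)^4\qquad\text{for all }n\ge2 .
\]
\end{theorem}

\begin{corollary}\label{cor:full}
Let $\varsigma$ be a constant $d\times k$ matrix of any rank, and let $\beta(t,x,a)$, $K(t,x,a)$, $G(x)$ be as regular as in $(\mathbf{A1})$. Consider the fully observed problem with rewards $K,G$ and state $d\bar X_t=\beta(t,\bar X_t,u_t)dt+\varsigma\,dY_t$. Its value differs by at most $Ch(\log n)^4$ from that of the binomial tree $\bar X_{i+1}=\bar X_i+h\beta(t_i,\bar X_i,u_i)+\varsigma\eta_{i+1}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} to $X=\bar X-\varsigma Y$, with $b(t,x,y,a)=\beta(t,x+\varsigma y,a)$, $\sigma=0$, $p=0$ and $H_h=hb$.
\end{proof}

The next result shows that the choice of increments matters. It also explains the product in \eqref{eq:prod}.

\begin{theorem}\label{th:lower}
Let $\xi$ be a centered random vector in $\R^k$ with identity covariance and $\E|\xi|^4<\infty$. Define $V_h$ using independent copies $\eta_i$ of $\sqrt h\,\xi$, the likelihood \eqref{eq:euler} and the Gaussian Euler kernel. Unless $k=1$ and $\PP(\xi=\pm1)=1/2$, there are data satisfying $(\mathbf{A1})$, not depending on $y$, such that
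\[
\liminf_{h\to0}\,h^{-1/2}(V_h-V)>0 .
\]
\end{theorem}

\begin{remark}
The power of $h$ in Theorem \ref{th:main} is optimal. Indeed, for $k=1$, $p=K=0$ and $G=\cos y$, one has $V_h-V=(\cos\sqrt h)^n-e^{-T/2}\sim-Te^{-T/2}h/12$. We do not know whether a logarithm is necessary.

The theorem does not contradict the experiment in \cite{LTT}. That experiment has unbounded data, and its error includes a truncation in space and an interpolation of the filter, which are not studied here.
\end{remark}

\section{A lower bound for the other increments}\label{sec:example}

\begin{proof}[Proof of Theorem \ref{th:lower}]
There is a unit vector $\mathbf e$ for which $(\mathbf e\cdot\xi)^2$ is not almost surely constant. Otherwise $\xi\xi^{\rm T}$ would be the identity matrix almost surely, which forces $k=1$ and $\xi=\pm1$.

Take $d=m=1$, $T=3$, $x_0=0$, $b=G=0$ and $A=[-1,1]\times\{0,1\}$. Let $\chi$ be smooth with compact support in $(0,1)$ and $\int\chi^2=1$. Let $\phi\in C_b^\infty(\R)$ be equal to $j$ on $[j-\frac14,j+\frac14]$ for $j=-1,0,1$. Let $g_j$ be smooth, supported in that interval, with integral $1$ under $\mathcal N(0,1)$. Set
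\begin{gather*}
\sigma=\chi(t),\qquad p=\chi(t-1)\phi(x)\mathbf e,\\
K=\chi^2(t-2)\,a_2\big[2g_0(x)-e^{\frac12+a_1}g_1(x)-e^{\frac12-a_1}g_{-1}(x)\big].
\end{gather*}
After time $1$ the signal is a fixed standard Gaussian variable, independent of $Y$. When it lies in the support of $g_j$, we have $L_T=e^{jZ-j^2/2}$ with $Z=\int\chi(t-1)\,\mathbf e\cdot dY_t$. The reward of a control is therefore
\[
\E\int_2^3\chi^2(t-2)\,u_{2,t}\,\big[2-2\cosh(u_{1,t}+Z)\big]dt\le0,
\]
and $V=0$.

In the scheme, the signal after time $1$ is a fixed centered Gaussian variable of variance $1+O(h)$. Hence $m_j:=\E g_j(X^h_n)=1+O(h)$. Put
\[
c_i=\chi(t_i-1)\,\mathbf e\cdot\eta_{i+1},\qquad \alpha_\pm=e^{1/2}m_{\pm1}\prod_i(1\pm c_i).
\]
The controller knows $\alpha_\pm$ at all times $t_i>2$. Let $F$ be the event that $\alpha_\pm>0$ and $|\log(\alpha_-/\alpha_+)|\le2$. On $F$ choose $a_1=\frac12\log(\alpha_-/\alpha_+)$, and choose $a_2=1$ if and only if $m_0>\sqrt{\alpha_+\alpha_-}$. Outside $F$ choose $a_2=0$. This gives
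\[
V_h\ge(2+O(h))\,\E\big[1_F\,(m_0-\sqrt{\alpha_+\alpha_-})^+\big].
\]
Let $Z_h=\sum_ic_i$ and $Q_h=h^{-1/2}\sum_i(c_i^2-\E c_i^2)$. Since $\E\sum_ic_i^4=O(h)$, an expansion of the logarithms yields
\[
\tfrac12\log(\alpha_+/\alpha_-)=Z_h+o_{\PP}(1),\qquad \log(\alpha_+\alpha_-)=-\sqrt h\,Q_h+O_{\PP}(h).
\]
By Lindeberg's theorem, $(Z_h,Q_h)$ converges in law to a centered Gaussian vector $(Z,Q)$ with $\mathrm{Var}\,Z=1$ and $\mathrm{Var}\,Q=\mathrm{Var}[(\mathbf e\cdot\xi)^2]\int\chi^4>0$. Fatou's lemma and symmetry give
\[
\liminf_{h\to0}h^{-1/2}V_h\ge\E\big[1_{\{|Z|<1\}}Q^+\big]=\tfrac12\E\big[1_{\{|Z|<1\}}|Q|\big]>0.\qedhere
\]
\end{proof}

\section{Partially observed optimal control: different observation models}\label{sec:models}

From now on $(\mathbf{A1})$ and $(\mathbf{A2})$ hold. Since every $V_h$ is finite, we may assume that $n$ is large.

\subsection{A pathwise formulation}

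We add the time and the accumulated reward to the state. Thus $z=(t,x,y,\varrho)\in\R^{\bar d}$, where $\bar d=d+k+2$, and $z_0=(0,x_0,0,0)$. Fix $g\in C_b^\infty(\R^{\bar d})$ with $g(z)=G(x,y)+\varrho$ for $|\varrho|\le T\sup|K|$. For $a\in A$ and $v\in\R^k$, define
\begin{gather*}
\cL^a=\partial_t+b\cdot\nabla_x+\tfrac12\mathrm{Tr}(\sigma\sigma^{\rm T}\nabla_x^2)+K\partial_\varrho,\qquad \cA^a=\cL^a-\tfrac12|p|^2,\\
\sE_vf(z)=e^{p(t,x)\cdot v}f(t,x,y+v,\varrho).
\end{gather*}
Since $p$ does not depend on $y$, we have $\sE_v\sE_{v'}=\sE_{v+v'}$. The generators of this group are $\cM_j=p_j+\partial_{y_j}$. The commutators $\cC^a_j=\cA^a\cM_j-\cM_j\cA^a$ are differential operators of order at most two, with coefficients in $C_b^\infty$ uniformly in $a$.

Let $\omega$ be a deterministic c\`adl\`ag path in $\R^k$ and $u$ a deterministic Borel path in $A$. On an interval $[s,t]$ we write
\[
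v_r=\omega_r-\omega_s,\qquad \|v\|=\sup_{s\le r\le t}|v_r|,\qquad \Theta(v)=e^{C\|v\|^2}.
\]
Let $Z$ start from $z$ at time $s$ and solve
\[
dZ_r=\big(dr,\ b(Z_r,u_r)dr+\sigma(Z_r,u_r)dB_r,\ d\omega_r,\ K(Z_r,u_r)dr\big).
\]
Then $p(Z)$ is a continuous It\^o process. We set
\[
\Phi^{\omega,u}_{s,t}f(z)=\E\Big[\exp\Big(\int_s^tp(Z_r)\cdot d\omega_r-\frac12\int_s^t|p(Z_r)|^2dr\Big)f(Z_t)\Big],
\]
where the first integral means $p(Z_t)\cdot v_t-\int_s^tv_r\cdot dp(Z_r)$. These operators are positive, depend on $\omega$ only through $v$, and satisfy $\Phi_{s,t}=\Phi_{s,r}\Phi_{r,t}$. They act on measures by $\la\rho\Phi,f\ra=\la\rho,\Phi f\ra$.

For functions of $z$, the notation $O(\varepsilon)$ means a bound $C\varepsilon$ in each of the finitely many norms $\|\cdot\|_j$ that we use.

\begin{lemma}\label{lem:exp}
Let $\delta=t-s\le1$ and let $f$ range over a bounded subset of $C_b^\infty$. Then
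\begin{align}
\Phi^{\omega,u}_{s,t}f&=\sE_{v_t}f+O(\Theta(v)\delta),\label{eq:e1}\\
\Phi^{\omega,u}_{s,t}f&=\sE_{v_t}f+\int_s^t\sE_{v_r}\cA^{u_r}\sE_{v_t-v_r}f\,dr+O(\Theta(v)\delta^2).\label{eq:e2}
\end{align}
Moreover, for a vector $v\in\R^k$,
\begin{align}
\sE_vf&=f+v\cdot\cM f+O(e^{C|v|}|v|^2),\label{eq:e3}\\
\cA^a\sE_vf-\sE_v\cA^af&=v\cdot\cC^af+O(e^{C|v|}|v|^2).\label{eq:e4}
\end{align}
\end{lemma}

\begin{proof}
Formula \eqref{eq:e3} is Taylor's formula, and \eqref{eq:e4} follows from it. Put $P_{s,t}=\Phi_{s,t}\sE_{-v_t}$ and $\cA_r=\sE_{v_r}\cA^{u_r}\sE_{-v_r}$. With $q=p\cdot v_r$, and with the coefficients of $\cL^{u_r}$ evaluated at $y+v_r$, we have
\[
\cA_rf=\cA^{u_r}f-\sigma\sigma^{\rm T}\nabla_xq\cdot\nabla_xf+\big(\tfrac12|\sigma^{\rm T}\nabla_xq|^2-\cL^{u_r}q\big)f .
\]
By It\^o's formula and Girsanov's theorem, $P_{s,t}$ is the Feynman--Kac propagator of $(\cA_r)$, and
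\[
P_{s,t}f=f+\int_s^tP_{s,r}\cA_rf\,dr.
\]
The drift and the potential of $\cA_r$ are $O(1+\|v\|^2)$, and its volatility is $O(1)$. Differentiation of the Feynman--Kac formula in the initial point \cite[Section 2.8]{Kry80} thus gives $\|P_{s,r}f\|_j\le C\Theta(v)\|f\|_j$. Apply the last display once, or twice, to $\sE_{v_t}f$ to obtain \eqref{eq:e1} and \eqref{eq:e2}.
\end{proof}

\subsection{Four observation models}

Let $C_*\ge1$ be a constant, depending only on $k$, to be fixed in Lemma \ref{lem:embed}. Set
\begin{equation}\label{eq:param}
\lambda=\log n,\qquad \kappa=2\lceil C_*\lambda^2\rceil,\qquad \Delta=\kappa h,\qquad M=\lfloor1/(\lambda\Delta)\rfloor\le n .
\end{equation}
A \emph{model} is one of the following c\`adl\`ag processes in $\R^k$, started at $0$.
\begin{itemize}
\item[$\mW$:] Brownian motion. Its \emph{grid} is $[0,\infty)$.
\item[$\mS$:] The walk with jumps $\eta_i$ at the times $ih$. Its grid is $h\mathbb N$.
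\item[$\mN$:] The walk with $\mathcal N(0,\Delta I)$ jumps at the times $i\Delta$. Its grid is $\Delta\mathbb N$.
\item[$\mD$:] The walk whose jumps, at the times $i\Delta$, take the value $y\in2\sqrt h\,\Z^k$ with probability proportional to $e^{-|y|^2/(2\Delta)}$. Its grid is $\Delta\mathbb N$.
\end{itemize}
Each model $\omega$ has independent symmetric increments. For grid times $s<t$,
\begin{equation}\label{eq:subg}
\E e^{\theta\cdot(\omega_t-\omega_s)}\le e^{|\theta|^2(t-s)/2},\qquad \PP(\|v\|>x)\le2k\,e^{-x^2/(2k(t-s))}.
\end{equation}
For $\mD$ the first bound follows from the Poisson formula \eqref{eq:FD} below. The second bound follows from the first by Doob's inequality. Consequently, for fixed $q\ge0$ and large $n$,
\begin{equation}\label{eq:mom}
\E\big[\Theta(v)\|v\|^q\big]\le C(t-s)^{q/2}\qquad\text{if }t-s\le1/\lambda .
\end{equation}

A \emph{control} for $\omega$ is a process $u_t=\alpha(t,\omega_{\cdot\wedge t},\zeta)$, where $\alpha$ is Borel and the random element $\zeta$ is independent of $\omega$. In the model $\mS$ we also require $u$ to be constant on each $[t_i,t_{i+1})$. For a grid time $\bar T\le T+1$, put
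\[
J^\omega(u)=\E\big[\Phi^{\omega,u}_{0,\bar T}g(z_0)\big],\qquad \cV^\omega(\bar T)=\sup_uJ^\omega(u).
\]
Conditioning on $\zeta$ shows that controls without randomization give the same supremum. Conditioning on $Y$ in \eqref{eq:V} and integrating by parts shows that $V=\cV^{\mW}(T)$.

\subsection{Estimates for the filter and the adjoint process}

Fix a model, a horizon $\bar T$ and a control. Let $\E_t$ denote integration over the increments of $\omega$ after the grid time $t$, with $\zeta$ and the past held fixed. The unnormalized filter and the adjoint process are
\[
\rho_t=\delta_{z_0}\Phi^{\omega,u}_{0,t},\qquad \psi_t=\E_t\big[\Phi^{\omega,u}_{t,\bar T}g\big].
\]
Thus $\psi_t$ is a function of $z$, determined by $\zeta$ and $\omega_{\cdot\wedge t}$, and $\psi_s=\E_s[\Phi_{s,t}\psi_t]$.

Let $\varpi(z)=(1+|z|^2)^{\bar d/2}$. For a positive measure $\rho$ and a function $f$, write
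\[
[\rho]=\la\rho,\varpi\ra,\qquad \|f\|_*^2=\sum_{|\alpha|\le\bar d+3}\int|\partial^\alpha f|^2\varpi^{-2}dz .
\]
Then $\|f\|_*\le C\|f\|_{\bar d+3}$ and $[\rho\sE_v]\le Ce^{C|v|}[\rho]$. By the Sobolev inequality on unit balls, every differential operator $\mathcal D$ of order at most two with bounded coefficients satisfies
\begin{equation}\label{eq:sob}
|\la\rho,\mathcal Df\ra|\le C[\rho]\,\|f\|_* .
\end{equation}

\begin{lemma}\label{lem:apriori}
$\mathrm{(i)}$ At all grid times, $\|\psi_t\|_j\le C_j$ for each $j$, $\E_t[\Phi_{t,\bar T}1]\le C$, and $\E\big[[\rho_t]^2\big]\le C$.

\noindent$\mathrm{(ii)}$ There is a nondecreasing function $\mathfrak m$ on the grid, with $0\le\mathfrak m\le C$, such that for grid times $s\le t\le\bar T$ with $t-s\le1/\lambda$,
\begin{equation}\label{eq:sq}
\E_s[\sE_{v_t}\psi_t]=\psi_s+O(t-s),\qquad \E\|\psi_t-\psi_s\|_*^2\le\mathfrak m(t)-\mathfrak m(s).
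\end{equation}

\noindent$\mathrm{(iii)}$ For grid times $s\le t\le T+1$ with $t-s\le1/\lambda$, we have $|\cV^\omega(t)-\cV^\omega(s)|\le C(t-s)$.
\end{lemma}

\begin{proof}
(i) The control does not depend on the initial point $z$. Hence the derivatives of $Z_r$ in $z$ are bounded in every $L^q$, uniformly in $z$ and in the past \cite[Section 2.8]{Kry80}. The integral $\int p(Z)\cdot d\omega$ is an It\^o integral or a martingale transform, because $p(Z_r)$ does not depend on a jump of $\omega$ at time $r$. By \eqref{eq:subg} its exponential is bounded in every $L^q$. By the Burkholder and Minkowski inequalities, so are its derivatives in $z$. Differentiation under the expectation and H\"older's inequality give the first two bounds. The third follows from Jensen's inequality, since $Z$ started at $z_0$ has bounded moments.

(ii) The first formula follows from \eqref{eq:e1} and \eqref{eq:mom}. Put $\delta=t-s$ and $f=\psi_t-\psi_s$. By \eqref{eq:e3} and $\E_sv_t=0$,
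\[
\E_sf=-\E_s[v_t\cdot\cM f]+O(\delta).
\]
An integration by parts and (i) give $|(\psi_s,\cM_jf)_*|\le C\|f\|_*$. Therefore
\begin{align*}
\E\|\psi_t\|_*^2-\E\|\psi_s\|_*^2&=\E\|f\|_*^2+2\E(\psi_s,f)_*\\
&\ge\E\|f\|_*^2-C\big(\delta\,\E\|f\|_*^2\big)^{1/2}-C\delta\ \ge\ \tfrac12\E\|f\|_*^2-C\delta .
\end{align*}
Take $\mathfrak m(t)=2\E\|\psi_t\|_*^2+2Ct$.

(iii) For any control, the rewards at the two horizons differ by $\E\la\rho_s,\E_s[\Phi_{s,t}g]-g\ra$. This is $O(t-s)$ by \eqref{eq:e1} and \eqref{eq:e3}.
\end{proof}

\subsection{Approximating the scheme by the model $\mS$}

\begin{lemma}\label{lem:scheme}
We have $|V_h-\cV^{\mS}(T)|\le Ch$.
\end{lemma}

\begin{proof}
Discrete controls are the same as non-randomized controls for $\mS$. Fix one, with adjoint process $\psi$. With $a=u_i$ and $\eta=\eta_{i+1}$, one step of the scheme is the operator
\[
\Pi_if(z)=\prod_j(1+p_j\eta^j)\int_0^1f\big(t_{i+1},x+H_h(t_i,x,y,a,r),y+\eta,\varrho+hK\big)dr,\qquad z=(t_i,x,y,\varrho).
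\]
It is positive for small $h$. Let $\rho^h_i=\delta_{z_0}\Pi_0\cdots\Pi_{i-1}$. The variables $L^h_i$, $X^h_i$ and $Y^h_i$ have bounded moments, so that $\E\big[[\rho^h_i]^2\big]\le C$. Since $J_h(u)=\E\la\rho^h_n,g\ra$,
\begin{equation}\label{eq:tel}
J_h(u)-J^{\mS}(u)=\sum_{i<n}\E\big\la\rho^h_i,(\Pi_i-\Phi_{t_i,t_{i+1}})\psi_{t_{i+1}}\big\ra .
\end{equation}
In the rest of this proof, remainders are measured in the supremum norm. Because $(\eta^j)^2=h$,
\[
\prod_j(1+p_j\eta^j)=e^{p\cdot\eta}\Big(1-\frac h2|p|^2+\frac h3\sum_jp_j^3\eta^j\Big)+O(h^2).
\]
Let $f=\psi_{t_{i+1}}$ and $f^\eta(z)=f(t,x,y+\eta,\varrho)$. By $(\mathbf{A2})$, the integral in $\Pi_if$ equals $f^\eta+h\cL^af^\eta+O(h^2)$. By \eqref{eq:e2}, $\Phi_{t_i,t_{i+1}}f=e^{p\cdot\eta}f^\eta+h\cA^a(e^{p\cdot\eta}f^\eta)+O(h^2)$. Hence
\[
(\Pi_i-\Phi_{t_i,t_{i+1}})f=h\,\eta\cdot\mathcal D^af+O(h^2),\qquad \mathcal D^a_jf=\tfrac13p_j^3f+p_j\cA^af-\cA^a(p_jf).
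\]
The term $\eta\cdot\la\rho^h_i,\mathcal D^a\psi_{t_i}\ra$ has mean zero. After subtracting it, \eqref{eq:sob} bounds the $i$-th term of \eqref{eq:tel} by $Ch\big(h+\E\|\psi_{t_{i+1}}-\psi_{t_i}\|_*^2\big)$. The sum is $O(h)$ by \eqref{eq:sq}.
\end{proof}

\section{Proof of the convergence result}\label{sec:proof}

Let $\bar n=\lfloor T/\Delta\rfloor$ and $\bar T=\bar n\Delta$. We compare the values at the horizon $\bar T$ along the chain $\mS,\mD,\mN,\mW$. In each comparison, a controller observes an \emph{input} model $\omega'$, simulates from it an \emph{output} model $\omega$, and imitates a given control for $\omega$.

\subsection{An embedding with a common clock}

Put $w_l=(l+1)^{-2}$ for $l\ge0$, and $\pi_l=w_{l-1}-w_l$ for $l\ge1$. Then
\begin{equation}\label{eq:pi}
\sum_{l\ge1}l\,\pi_l=\sum_{l\ge0}w_l\le2,\qquad \sum_{l\le M}l^2\pi_l\le C\lambda,\qquad w_M\le(\lambda\Delta)^2 .
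\end{equation}

\begin{lemma}\label{lem:embed}
Let $\{\omega,\omega'\}$ be $\{\mS,\mD\}$ or $\{\mW,\mN\}$, in either order. If $C_*$ is large enough, there is a randomized stopping time $\tau$ of $(\omega'_{l\Delta})_l$, with values in $\{1,\dots,M,\infty\}$, such that $(\tau,\omega')$ and $(\tau,-\omega')$ have the same law and, for $1\le l\le M$,
\[
\PP(\tau=l,\ \omega'_{l\Delta}\in\cdot\,)\le\pi_l\,\PP(\omega_{l\Delta}\in\cdot\,),\qquad \PP(\tau=l)\ge\pi_l-n^{-10}.
\]
\end{lemma}

\begin{proof}
For $\{\mW,\mN\}$, take $\tau$ independent of $\omega'$ with $\PP(\tau=l)=\pi_l$. For $\{\mS,\mD\}$, let $\mu$ and $\mu'$ be the laws of $\omega_\Delta/(2\sqrt h)$ and $\omega'_\Delta/(2\sqrt h)$. Both are carried by $\Z^k$, because $\kappa$ is even. In this proof the constants depend only on $k$.

\emph{Step 1: reduction to a positivity statement.} Define
\[
\alpha_l=\pi_l\,\mu^{*l},\qquad d_l=\sum_{r=0}^{l-1}w_r\,\mu^{*r}*(\mu')^{*(l-1-r)}*(\mu'-\mu),\qquad \beta_l=w_l\,\mu^{*l}+d_l .
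\]
Then $\beta_0=\delta_0$. Since $d_l=d_{l-1}*\mu'+w_{l-1}\mu^{*(l-1)}*(\mu'-\mu)$, we have
\[
\beta_{l-1}*\mu'=\alpha_l+\beta_l .
\]
We apply the filling scheme. Starting from $\tilde\beta_0=\delta_0$, let
\[
\nu_l=\tilde\beta_{l-1}*\mu',\qquad \tilde\alpha_l=\min(\nu_l,\alpha_l),\qquad \tilde\beta_l=\nu_l-\tilde\alpha_l.
\]
If the rescaled input walk is at $y$ at step $l\le M$ and has not stopped yet, stop it with probability $\tilde\alpha_l(y)/\nu_l(y)$. This rule is even in $y$, and the position on $\{\tau=l\}$ has law $\tilde\alpha_l\le\alpha_l$. By induction, $\nu_l\ge\alpha_l+\beta_l$ and $\tilde\beta_l\ge\beta_l$. Hence $\alpha_l-\tilde\alpha_l=(\nu_l-\alpha_l)^-\le\beta_l^-$.

By \eqref{eq:subg}, the mass of $|d_l|$ outside the ball $\{|y|^2\le22k\lambda lq\}$, where $q=\kappa/4$, is at most $8k\,n^{-11}\le n^{-10}$. It is therefore enough to prove that
\begin{equation}\label{eq:pos}
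|d_l(y)|\le w_l\,\mu^{*l}(y)\qquad\text{if }|y|^2\le22k\lambda lq,\quad 1\le l\le M.
\end{equation}

\emph{Step 2: Laplace transforms.} For $z\in\mathbb C^k$, write $z^2=\sum_jz_j^2$ and $F_0(z)=e^{qz^2/2}$. The Laplace transforms of the two laws are $F_{\mS}(z)=\prod_j\cosh(z_j/2)^\kappa$ and, by Poisson summation,
\begin{equation}\label{eq:FD}
F_{\mD}(z)=\sum_{j\in\Z^k}e^{q(z+2\pi\mathrm ij)^2/2}\Big/\sum_{j\in\Z^k}e^{-2\pi^2q|j|^2}.
\end{equation}
Let $z=\theta+\mathrm i\xi$ with $|\theta|\le1$ and $\xi\in[-\pi,\pi]^k$. Put $\Upsilon(z)=\exp(q|\theta|^2/2-cq|\xi|^2)$, with $c$ small. We claim that each $F\in\{F_0,F_{\mS},F_{\mD}\}$ satisfies
\begin{equation}\label{eq:F}
|F|\le(1+Ce^{-cq})\,\Upsilon,\qquad |F-F_0|\le C\big(q|z|^4+e^{-cq}\big)\,\Upsilon .
\end{equation}
For $F_{\mS}$, the first bound follows from $|\cosh(z_j/2)|^2=\cosh^2(\theta_j/2)-\sin^2(\xi_j/2)$. The second follows from $|\prod_j\cosh(z_j/2)-e^{z^2/8}|\le C|z|^4$, by factoring the difference of the $\kappa$-th powers. For $F_{\mD}$, formula \eqref{eq:FD} gives $|F_{\mD}-F_0|\le Ce^{q|\theta|^2/2-\pi^2q/2}$, which implies both bounds.

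\emph{Step 3: proof of \eqref{eq:pos}.} Choose $\theta=y/(lq)$, so that $|\theta|^2\le C\lambda/(lq)\le1$. A measure on $\Z^k$ with Laplace transform $F$ gives the point $y$ the mass
\[
(2\pi)^{-k}\int_{[-\pi,\pi]^k}e^{-z\cdot y}F(z)\,d\xi .
\]
Since $q\ge\lambda^2/2$, the number $e^{-cq}$ is smaller than any fixed power of $1/n$. In particular $(1+Ce^{-cq})^l\le2$. Put $\gamma_l(y)=(lq)^{-k/2}e^{-|y|^2/(2lq)}$. By \eqref{eq:F} and \eqref{eq:pi},
\[
|d_l(y)|\le Ce^{-|y|^2/(2lq)}\int\big(q|\theta|^4+q|\xi|^4+e^{-cq}\big)e^{-clq|\xi|^2}d\xi\le\frac{C\lambda^2}{q\,l^2}\,\gamma_l(y).
\]
In the same way, replacing the transform of $\mu^{*l}$ by $F_0^l$, one factor at a time, changes the inversion integral by at most $C\lambda^2(ql)^{-1}\gamma_l(y)$. Moreover $e^{-z\cdot y}F_0(z)^l=e^{-|y|^2/(2lq)-lq|\xi|^2/2}$. Thus
\[
\mu^{*l}(y)\ge\big(c-C\lambda^2/q\big)\gamma_l(y).
\]
As $\lambda^2/q\le2/C_*$, a large $C_*$ gives \eqref{eq:pos}.
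\end{proof}

We now extend the embedding to paths. By \eqref{eq:subg}, we can fix $C_0$ such that, for every $l$, the input path $v'$ on $[0,l\Delta]$ satisfies $\|v'\|\le C_0\sqrt{\lambda l\Delta}$ with probability at least $1-n^{-10}$. A \emph{block} consists in running the input until $\tau\wedge M$. It \emph{succeeds} if $\tau=l\le M$ and this bound holds; otherwise it \emph{fails}. The probability of failure is at most $w_M+2n^{-9}$. After a success, we draw a path $v$ on $[0,l\Delta]$ from the law of $\omega$ conditioned on $v_{l\Delta}=v'_{l\Delta}$.

Let $\mathbf Q_l$ be the law of $(v,v')$ restricted to successes of length $l$. Its first marginal is at most $\pi_l$ times the law of $\omega$, and the missing part has mass at most $2n^{-10}$. Add this missing part to $\mathbf Q_l$, placing it on the diagonal $v'=v$, and divide by $\pi_l$. We obtain a probability, with expectation $\mathbf E_l$, which is invariant under a change of sign. Under it, $v$ has the law of $\omega$ on $[0,l\Delta]$, and
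\begin{equation}\label{eq:Pl}
v'_{l\Delta}=v_{l\Delta},\qquad \mathbf E_l[v'_r]=0,\qquad \mathbf E_l\big[\Theta(v')\|v'\|^q\big]\le C(\lambda l\Delta)^{q/2}
\end{equation}
for all $r$ and each fixed $q\ge0$. The last bound uses $\lambda l\Delta\le1$ and \eqref{eq:mom}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:QP}
\Big|\int F\,d\mathbf Q_l-\pi_l\,\mathbf E_l[F]\Big|\le Cn^{-5}\qquad\text{if }|F|\le\Theta(v').
\end{equation}

\subsection{Transferring a control along the embedding}

\begin{proposition}\label{prop:transfer}
For the pairs of models in Lemma \ref{lem:embed}, we have $\cV^\omega(\bar T)\le\cV^{\omega'}(\bar T)+C\lambda^2\Delta$.
\end{proposition}

\begin{proof}
Fix a non-randomized control $u$ for $\omega$. Regard its adjoint process $\psi_s$ as a function of the output path on $[0,s]$. As before, $\E_s$ integrates over an independent continuation of that path. Define
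\[
\cH(\rho,f)=\max_{a\in A}\la\rho,\cA^af\ra
\]
and, for $0\le l\le M$,
\[
\Lambda_l(s,\rho)=\E_s\,\cH\big(\rho\sE_{\omega_r-\omega_s},\psi_r\big),\qquad r=(s+l\Delta)\wedge\bar T .
\]
Thus $\Lambda_l$ is the expected Hamiltonian of a controller who may look $l$ steps ahead, and $|\Lambda_l(s,\rho)|\le C\la\rho,1\ra$.

\emph{Step 1: the new control.} Run blocks one after another along the input, with fresh randomization each time, until one fails or the time $\bar T$ is reached. Concatenate the output paths. Call $s<\bar T$ a \emph{renewal time} if a block starts at $s$, and let $I_s$ be the indicator of this event. All sums over $s$ run over $\{0,\Delta,\dots,\bar T-\Delta\}$.

We define a control $u'$ for $\omega'$, with filter $\rho'$, recursively. At a renewal time $s$, choose measurably an action $a$ that attains $\cH(\rho'_s,\psi_s)$. Hold it until the next renewal time, or until $\bar T$ if there is none. This control is admissible, and $\E\big[[\rho'_s]^2\big]\le C$ by Lemma \ref{lem:apriori}.

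On the event that the first blocks succeed with lengths $l_1,\dots,l_j$, the law of the output is at most $\pi_{l_1}\cdots\pi_{l_j}$ times the law of $\omega$. The sum of these products over all decompositions of $s/\Delta$ is a renewal probability, so it is at most $1$. Hence, on $\{I_s=1\}$, the law of the output up to time $s$ is dominated by that of $\omega$. By \eqref{eq:sq}, for $s\le r\le r'\le\bar T$ in $\Delta\mathbb N$ with $r'-r\le M\Delta$,
\begin{equation}\label{eq:dom}
\E\big[I_s\,\E_s\|\psi_{r'}-\psi_r\|_*^2\big]\le\mathfrak m(r')-\mathfrak m(r).
\end{equation}

\emph{Step 2: the loss in one block.} Fix the history up to a renewal time $s$. Write $\rho=\rho'_s$, and let $a$ be the chosen action. Let $l\le M$, $\delta=l\Delta$ and $t=s+\delta<\bar T$, and index the block $(v,v')$ by $[s,t]$. We claim that
\begin{equation}\label{eq:block}
\begin{split}
\mathbf E_l\la\rho,\Phi^{v',a}_{s,t}\psi_t\ra-\la\rho,\psi_s\ra\ge{}&-\delta\,(\Lambda_l-\Lambda_0)(s,\rho)\\
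&-C\delta\Big(\lambda\delta\,(1+[\rho]^2)+\E_s\|\psi_t-\psi_s\|_*^2\Big).
\end{split}
\end{equation}
We have $\psi_s=\mathbf E_l[\Phi^{v,u}_{s,t}\psi_t]$. Expand both operators by \eqref{eq:e2}. The leading terms cancel because $v'_t=v_t$. Up to $O(\delta^2[\rho])$, the left side of \eqref{eq:block} is therefore $\int_s^t\mathbf E_l[F'_r-F_r]\,dr$, where
\[
F_r=\la\rho,\sE_{v_r}\cA^{u_r}\sE_{v_t-v_r}\psi_t\ra,\qquad F'_r=\la\rho,\sE_{v'_r}\cA^{a}\sE_{v_t-v'_r}\psi_t\ra .
\]
By \eqref{eq:e3} and \eqref{eq:e4},
\begin{align*}
F_r&=\la\rho\sE_{v_t},\cA^{u_r}\psi_t\ra+(v_t-v_r)\cdot\la\rho\sE_{v_r},\cC^{u_r}\psi_t\ra+O\big(\Theta(v)\|v\|^2[\rho]\big),\\
F'_r&=\la\rho,\cA^a\sE_{v_t}\psi_t\ra-v'_r\cdot\la\rho,\cC^a\psi_t\ra+O\big(\Theta(v')\|v'\|^2[\rho]\big).
\end{align*}
The first term of $F_r$ is at most $\cH(\rho\sE_{v_t},\psi_t)$, which has mean $\Lambda_l(s,\rho)$. By \eqref{eq:sq} and the choice of $a$, the first term of $F'_r$ has mean $\Lambda_0(s,\rho)+O(\delta[\rho])$. The remainders have mean $O(\lambda\delta[\rho])$.

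Both middle terms have mean zero once $\psi_t$ is replaced by $\psi_s$. For $F_r$ this holds because $v_t-v_r$ is centered and independent of the output up to time $r$. For $F'_r$ it holds by \eqref{eq:Pl}. By \eqref{eq:sob} and \eqref{eq:Pl}, the replacement costs at most
\[
C[\rho]\big(\lambda\delta\,\E_s\|\psi_t-\psi_s\|_*^2\big)^{1/2}.
\]
This proves \eqref{eq:block}.

\emph{Step 3: the total value of looking ahead.} Put $\Sigma_l=\E\sum_sI_s\Lambda_l(s,\rho'_s)$. Although this sum has $\bar n$ terms, we claim that
\begin{equation}\label{eq:look}
\Sigma_l\le\Sigma_{l-1}+C,\qquad 1\le l\le M .
\end{equation}
Keep $s,\rho,a$ as above, and consider a block of length $j\le M$ with $t=s+j\Delta<\bar T$. Let
\[
r=(s+l\Delta)\wedge\bar T,\qquad r'=(t+(l-1)\Delta)\wedge\bar T.
\]
Then $r'\ge t$ and $r\le r'\le r+j\Delta$. By \eqref{eq:e1} and \eqref{eq:Pl},
\[
\mathbf E_j\,\Lambda_{l-1}\big(t,\rho\Phi^{v',a}_{s,t}\big)=\E_s\,\cH\big(\rho\sE_{\omega_{r'}-\omega_s},\psi_{r'}\big)+O(j\Delta[\rho]).
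\]
Put $\tilde\rho=\rho\sE_{\omega_r-\omega_s}$ and $x=\omega_{r'}-\omega_r$, and let $a^*$ attain $\cH(\tilde\rho,\psi_r)$. By \eqref{eq:e4},
\[
\cH(\tilde\rho\sE_x,\psi_{r'})\ge\la\tilde\rho,\cA^{a^*}\sE_x\psi_{r'}\ra-x\cdot\la\tilde\rho,\cC^{a^*}\psi_{r'}\ra-Ce^{C|x|}|x|^2[\tilde\rho].
\]
Apply $\E_r$. By \eqref{eq:sq}, the first term becomes $\cH(\tilde\rho,\psi_r)+O(j\Delta[\tilde\rho])$. In the second term we may subtract $\psi_r$ from $\psi_{r'}$ and use \eqref{eq:sob}. Since $\E_s\big[[\tilde\rho]^2\big]\le C[\rho]^2$, we obtain
\[
\Lambda_l(s,\rho)\le\mathbf E_j\,\Lambda_{l-1}\big(t,\rho\Phi^{v',a}_{s,t}\big)+Cj\Delta(1+[\rho]^2)+C\,\E_s\|\psi_{r'}-\psi_r\|_*^2 .
\]
Multiply by $\pi_jI_s$, sum over the admissible $j$ and over $s$, and take expectations.

For $s=i\Delta$, the weights $\pi_j$ add up to $1-w_{M\wedge(\bar n-i-1)}$. By \eqref{eq:pi}, the left side becomes $\Sigma_l+O(1)$. By \eqref{eq:QP}, the first term on the right becomes, up to $O(1)$, the expected sum of $\Lambda_{l-1}(t,\rho'_t)$ over the renewal times $t>0$. This is $\Sigma_{l-1}+O(1)$. Finally, for fixed $j$ and varying $s$, each step of the grid $\Delta\mathbb N$ lies in at most $j$ of the intervals $[r,r']$. By \eqref{eq:dom}, the last two terms thus contribute at most $C\sum_jj\pi_j\le C$. This proves \eqref{eq:look}.

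For given $l$, at most $l$ values of $s$ satisfy $s+l\Delta\ge\bar T$. It follows from \eqref{eq:look} that
\begin{equation}\label{eq:look2}
\E\sum_{s<\bar T-l\Delta}I_s\,(\Lambda_l-\Lambda_0)(s,\rho'_s)\le Cl .
\end{equation}

\emph{Step 4: summation.} Consider the numbers $\la\rho'_s,\psi_s\ra$ at the successive renewal times, followed by $\la\rho'_{\bar T},g\ra$. The expected sum of the increments of this sequence is $J^{\omega'}(u')-J^\omega(u)$. There are three kinds of increments.

First consider successful blocks of length $l$ that end before $\bar T$. By \eqref{eq:QP}, \eqref{eq:block}, \eqref{eq:dom} and \eqref{eq:look2}, their total contribution is at least
\[
-C\pi_l\,l\Delta\,(l+\lambda l\Delta\bar n)-Cn^{-4}\ \ge\ -C\lambda\Delta\,l^2\pi_l-Cn^{-4}.
\]

Next consider a successful block of length $l$ with $s+l\Delta\ge\bar T$. By \eqref{eq:e1}, \eqref{eq:e3} and \eqref{eq:Pl}, both $\psi_s$ and $\mathbf E_l[\Phi^{v',a}_{s,\bar T}g]$ equal $g+O(\lambda l\Delta)$. There are at most $l$ such starting times $s$, so these blocks satisfy the same lower bound.

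Finally, failure of the block started at $s$ is decided by time $s+M\Delta$. Let $v'$ be the input path on $[s,s+M\Delta]$. By \eqref{eq:e1} and Lemma \ref{lem:apriori}(i), the conditional contribution of failure is at most $C[\rho'_s]\,\E[\Theta(v')1_{\rm failure}]$ in absolute value. Splitting according to whether $\|v'\|\le C_0$, we get
\[
\E[\Theta(v')1_{\rm failure}]\le C(w_M+n^{-5})\le C(\lambda\Delta)^2.
\]

Adding the three contributions and using \eqref{eq:pi},
\[
J^{\omega'}(u')-J^\omega(u)\ge-C\lambda\Delta\sum_{l\le M}l^2\pi_l-Cn^{-3}-C\bar n(\lambda\Delta)^2\ge-C\lambda^2\Delta .\qedhere
\]
\end{proof}

\subsection{Removing the lattice}

The models $\mD$ and $\mN$ have mutually singular increments, so their positions cannot be made equal. We keep their difference in a Gaussian variable of variance $\Delta$, which is carried from one step to the next.

\begin{proposition}\label{prop:lattice}
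We have $|\cV^{\mD}(\bar T)-\cV^{\mN}(\bar T)|\le C\Delta$.
\end{proposition}

\begin{proof}
Let $\{\omega,\omega'\}=\{\mD,\mN\}$, in either order. In this proof, $\eta_i$ and $\eta'_i$ denote their jumps, and the index $i$ stands for the time $i\Delta$.

\emph{Step 1: two Gaussian facts.} Let $\varphi_s$ be the density of $\mathcal N(0,sI)$. Let $\eta$ be a jump of either model, let $R$ be independent of $\eta$ with density $\varphi_\Delta$, and put $\Xi=R+\eta$. We claim that
\begin{equation}\label{eq:gauss}
d_{\rm TV}\big(\mathrm{Law}(\Xi),\mathcal N(0,2\Delta I)\big)\le n^{-10},\qquad \big|\E[R-\eta\mid\Xi]\big|\le n^{-10}.
\end{equation}
For $\mN$, both quantities vanish. For $\mD$, use the identity $\varphi_\Delta(y)\varphi_\Delta(x-y)=\varphi_{2\Delta}(x)\varphi_{\Delta/2}(y-x/2)$ and the Poisson formula
\[
(2\sqrt h)^k\sum_{y\in2\sqrt h\,\Z^k}\varphi_s(y-x)=\sum_{j\in\Z^k}\exp\Big(-\frac{\pi^2s|j|^2}{2h}+\frac{\mathrm i\pi\,j\cdot x}{\sqrt h}\Big).
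\]
For $s\in\{\Delta/2,\Delta\}$ this function of $x$ is $1+O(e^{-c\kappa})$, and its gradient is $O(h^{-1/2}e^{-c\kappa})$. So $\Xi$ has density $(1+O(e^{-c\kappa}))\varphi_{2\Delta}$. Also, $\E[\eta-\Xi/2\mid\Xi]$ is $\Delta/2$ times the logarithmic gradient of this function for $s=\Delta/2$, at $x=\Xi/2$. Since $\kappa\ge\lambda^2$, \eqref{eq:gauss} follows.

\emph{Step 2: the simulation.} Let $R_0$ have density $\varphi_\Delta$ and be independent of $(\eta'_i)_{i\ge1}$. Suppose that $R_i$ has density $\varphi_\Delta$ and is independent of the outputs $\eta_1,\dots,\eta_i$. Put $\Xi_{i+1}=R_i+\eta'_{i+1}$. Using only $\Xi_{i+1}$ and a fresh uniform variable, modify $\Xi_{i+1}$ on an event of probability at most $2n^{-10}$ so that it has exactly the law $\mathrm{Law}(\omega_\Delta)*\varphi_\Delta$. Then split it as $\eta_{i+1}+R_{i+1}$, according to the conditional law of two independent variables with these laws given their sum.

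The induction hypothesis is preserved, and the output has exactly the law of $\omega$. Fix a non-randomized control $u$ for $\omega$, with filter $\rho$. Applied to the simulated output, $u$ is also a control for $\omega'$, randomized by $R_0$ and the uniform variables. Let $\psi'$ be its adjoint process in the model $\omega'$, and put
\[
e_i=\E\la\rho_i,\sE_{R_i}\psi'_i\ra .
\]
Since $R_{\bar n}$ is independent of the output, \eqref{eq:e3} gives $e_{\bar n}=J^\omega(u)+O(\Delta)$.

\emph{Step 3: we have $e_{\bar n}=e_0+O(\Delta)$.} Let $P_i$ be the propagator of $(\cA^{u_r})$ on $[i\Delta,(i+1)\Delta]$, and let $\bar\cC_i=\int\cC^{u_r}dr$ over the same interval. Both are determined by $\eta_1,\dots,\eta_i$. We have $\rho_{i+1}=\rho_iP_i\sE_{\eta_{i+1}}$, and $\psi'_i$ is the mean of $P_i\sE_{\eta'_{i+1}}\psi'_{i+1}$ over $\eta'_{i+1}$. Outside the event of modification, $\eta_{i+1}+R_{i+1}=R_i+\eta'_{i+1}$. Lemma \ref{lem:exp} therefore gives
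\begin{align*}
e_{i+1}-e_i&=\E\big\la\rho_i,(P_i\sE_{R_i}-\sE_{R_i}P_i)\,\sE_{\eta'_{i+1}}\psi'_{i+1}\big\ra+O(n^{-5})\\
&=\E\big[R_i\cdot\la\rho_i,\bar\cC_i\psi'_{i+1}\ra\big]+O(\Delta^2).
\end{align*}
The vector $\la\rho_i,\bar\cC_i\psi'_{i+1}\ra$ is a function of $\Xi_{i+1}$, of $\eta_1,\dots,\eta_i$, and of the uniform variables used from step $i+1$ on. The last two families are jointly independent of $(R_i,\eta'_{i+1})$. By \eqref{eq:gauss} we may therefore replace $R_i$ by $\eta'_{i+1}$. As $\eta'_{i+1}$ is centered and independent of $(\rho_i,\bar\cC_i,\psi'_i)$, we may then replace $\psi'_{i+1}$ by $\psi'_{i+1}-\psi'_i$. By \eqref{eq:sob},
\[
|e_{i+1}-e_i|\le C\Delta\big(\Delta+\E\|\psi'_{i+1}-\psi'_i\|_*^2\big).
\]
The sum over $i$ is $O(\Delta)$ by \eqref{eq:sq}.

\emph{Step 4: we have $e_0\le\cV^{\omega'}(\bar T)+C\Delta$.} Consider the model $\omega'$ with horizon $\bar T+2\Delta$, and call its first two jumps $\eta'_{-1}$ and $\eta'_0$. Use a fixed action during these two steps. Add an independent $\mathcal N(0,\Delta I)$ variable to each of the two jumps, and call the sums $\Xi_{-1}$ and $\Xi_0$. Modify them as in Step 2 to have law $\mathcal N(0,2\Delta I)$, and let $R_0$ be the average of the modified sums. Then $R_0$ has density $\varphi_\Delta$. Continue with the control of Step 2.

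By \eqref{eq:e1} and \eqref{eq:e3}, the reward of this control is
\[
\E\big[\psi'_0(z_0)+(\eta'_{-1}+\eta'_0)\cdot\cM\psi'_0(z_0)\big]+O(\Delta).
\]
Here $\psi'_0$ depends on the first two jumps only through $R_0$. By \eqref{eq:gauss} we may replace $\eta'_{-1}+\eta'_0$ by $(\Xi_{-1}+\Xi_0)/2$, and then by $R_0$. The reward is thus $e_0+O(\Delta)$, by \eqref{eq:e3}. It is at most $\cV^{\omega'}(\bar T+2\Delta)$, and Lemma \ref{lem:apriori}(iii) gives the claim.

Steps 2 to 4 show that $J^\omega(u)\le\cV^{\omega'}(\bar T)+C\Delta$. Take the supremum over $u$ and exchange the two models.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Since $0\le T-\bar T<\Delta$, Lemmas \ref{lem:scheme} and \ref{lem:apriori}(iii) give
\[
|V_h-\cV^{\mS}(\bar T)|+|V-\cV^{\mW}(\bar T)|\le C\Delta .
\]
Proposition \ref{prop:transfer}, applied to each pair in both orders, and Proposition \ref{prop:lattice} give
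\[
|\cV^{\mS}(\bar T)-\cV^{\mD}(\bar T)|+|\cV^{\mD}(\bar T)-\cV^{\mN}(\bar T)|+|\cV^{\mN}(\bar T)-\cV^{\mW}(\bar T)|\le C\lambda^2\Delta .
\]
By \eqref{eq:param}, $\lambda^2\Delta\le Ch(\log n)^4$, and the theorem follows. \qed

\end{document}
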